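\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\lime}{LIME}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\SG}{SG}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathbb{P}_{r}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bounded Explanations and the Astuteness of\\ Integrated Gradients, LIME and SmoothGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Astuteness is the probability that nearby inputs receive nearby explanations. Simpson, Millar, Cheng, Lim and Chew gave lower bounds on the astuteness of Integrated Gradients, LIME and SmoothGrad. In this work, we derive each guarantee from a bound on the size of a single explanation. For LIME, the fact that a least squares fit is no longer than its data replaces the whole two-point analysis. It gives astuteness one, a smaller constant and no Lipschitz hypothesis. For Integrated Gradients, a coordinatewise bound removes the dependence on dimension. We also show that the two gradient guarantees are false as printed, because their proofs use a gradient bound which probabilistic Lipschitzness does not supply. We prove them under a probabilistic weakening of that bound.
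\end{abstract}

\section{Introduction}

Post hoc explainability models describe which features drive the prediction of a neural network. Three widely used examples are Integrated Gradients \cite{ig}, LIME \cite{lime} and SmoothGrad \cite{sg}. An explanation is hard to trust if a similar input is explained quite differently. Khan et al.\ \cite{khan} quantify this with the astuteness $A_{r,\lambda}$, the probability that an explainer satisfies the $\lambda$-Lipschitz inequality on a random pair of points at distance at most $r$.

The main result of Simpson et al.\ \cite[Theorems 4.2, 4.4 and 4.6]{source} is an astuteness guarantee for these three explainers. It asserts that if the network is probabilistically $L$-Lipschitz with probability at least $1-\alpha$, then $A_{r,\lambda}\geq 1-\alpha$ for the values of $\lambda$ in Table~\ref{tab}. Each proof estimates the difference of two explanations and then conditions on the Lipschitz inequality for the network.

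We show that it is enough to look at one explanation. All three values of $\lambda$ have the least distance between data points in the denominator, and a bounded function on a separated set is Lipschitz. Boundedness is quick to check: Integrated Gradients and SmoothGrad are averages, and LIME is a projection.

\begin{table}[ht]
\centering
\caption{Values of $\lambda$ for $N$ data points in $\R^n$ with least distance $\delta$ and diameter $\Delta$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Explainer & In \cite{source} & Here & Lipschitz hypothesis here\\
\midrule
Integrated Gradients & $3L\sqrt{n}\,\Delta/\delta$ & $2L\Delta/\delta$ & gradient bound (Definition~\ref{def:grad})\\
LIME & $L+2\sqrt{2N+L^2r^2}/\delta$ & $2\sqrt{N}/\delta$ & none\\
SmoothGrad & $2L/\delta$ & $2L/\delta$ & gradient bound (Definition~\ref{def:grad})\\
\bottomrule
\end{tabular}
\end{table}

One correction is unavoidable. The proofs in \cite{source} for the two gradient explainers use $\|\nabla f\|\leq L$ wherever the gradient is evaluated, although the statements omit this assumption. Without it the statements are false, so we do not claim them in their printed form. We obtain their full conclusions from a weaker assumption than the one those proofs use.

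This work makes three contributions:
\begin{enumerate}
\item We prove the LIME guarantee with one application of the Cauchy--Schwarz inequality. This is the principal simplification. The original proof needs a three-term decomposition, two residual estimates which each involve both points, and a conditioning step. Ours needs none of these, and it also covers the sparsity penalty, which the original proof drops.
\item We prove the Integrated Gradients guarantee in one line, without comparing two paths. The same framework covers SmoothGrad, where the estimate is already that of \cite{source}.
\item We give a network with two hidden neurons for which probabilistic Lipschitzness alone yields neither gradient guarantee, for any constant.
\end{enumerate}

Section 2 reviews related work. Section 3 gives the definitions and the one lemma we need. Section 4 proves the three guarantees. Section 5, which is not needed for those proofs, contains the counterexample and treats other readings of the statements. Section 6 concludes.

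\subsection{Notation and Assumptions}
Let $U\subseteq\R^n$ be open and bounded, and let $f\colon U\to\R^m$ be a smooth network. The gradient explainers act on one output coordinate, so for them $m=1$. Data are drawn from a distribution $\mathcal{D}$ with support $D\subseteq U$, which has at least two points. Put
\[
\delta=\inf_{x\neq y\in D}\|x-y\|,\qquad \Delta=\sup_{x,y\in D}\|x-y\|,\qquad N=|D|.
\]
The constants of \cite{source} are finite only if $\delta>0$, so we assume this. Then $N$ is finite, since $U$ is bounded. The norm is Euclidean, and other $p$-norms are treated in Section~\ref{sec:norms}. Base-points and sample neighbourhoods are arbitrary but fixed, so an explainer is a vector-valued function $\psi$ on $D$. For $r\geq0$ we write $\Pc$ for the law of two independent points $x,y\sim\mathcal{D}$ conditioned on $\|x-y\|\leq r$.

\section{Related Work}
\textbf{Astuteness and explainer robustness:}
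Alvarez-Melis and Jaakkola \cite{alvarez} measured the robustness of explanations by local Lipschitz constants. Khan et al.\ \cite{khan} introduced explainer astuteness and related it to probabilistic Lipschitzness \cite{mangal} for removal-based explainers. The closest work to ours is \cite{source}, which contains the only earlier proofs of the guarantees in Table~\ref{tab} that we know of. The device of dividing a uniform bound by $\delta$ comes from there. Lipschitz bounds without $\delta$ are known under different assumptions. Agarwal et al.\ \cite{agarwal} treat the expectations of SmoothGrad and of a variant of LIME under Gaussian sampling. Lundstrom et al.\ \cite{lundstrom} treat Integrated Gradients when $\nabla f$ is itself Lipschitz.

\textbf{The size of an explanation:}
That averages and orthogonal projections do not increase norms is classical, and related facts have been applied to explainers before. Ye and Farnia \cite[Lemma D.13]{ye} bound the norm of Integrated Gradients in their study of stability under retraining. Garreau and von Luxburg \cite{garreau} and Lin et al.\ \cite{lin} study robustness using the linear dependence of versions of LIME on the model. Our observation is that one-point bounds suffice for the guarantees of \cite{source}.

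\textbf{Gradients away from the data:}
Anders et al.\ \cite{anders} showed that gradient explanations can be altered in directions normal to the data without changing any prediction on the data. Our counterexample is an instance of their idea.

\section{Astuteness and Bounded Explanations}
In this section we recall the two probabilistic notions, make the gradient assumption explicit, and reduce astuteness to boundedness.

\begin{definition}[Probabilistic Lipschitzness \cite{mangal} and astuteness \cite{khan}]
The astuteness of a function $\psi$ on $D$ is
\[
A_{r,\lambda}(\psi)=\Pc\bigl(\|\psi(x)-\psi(y)\|\leq\lambda\|x-y\|\bigr).
\]
The network $f$ is probabilistically $L$-Lipschitz with probability at least $1-\alpha$ if $A_{r,L}(f)\geq1-\alpha$.
\end{definition}

Astuteness is nondecreasing in $\lambda$, so a guarantee with a smaller $\lambda$ is stronger.

\begin{definition}[Gradient bound]\label{def:grad}
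Given sets $Q_x\subseteq U$ for $x\in D$, we say that $f$ has an $(L,\alpha)$ gradient bound on these sets if
\[
\Pc\bigl(\|\nabla f(a)\|\leq L\text{ for all }a\in Q_x\cup Q_y\bigr)\geq1-\alpha.
\]
\end{definition}

The set $Q_x$ will consist of the points where the explainer evaluates $\nabla f$ to explain $x$. The proofs in \cite{source} use the case $\alpha=0$. That case holds whenever $f$ is $L$-Lipschitz on $U$, since difference quotients then give $|\nabla f(a)\cdot v|\leq L\|v\|$ for all $v$.

\begin{lemma}\label{lem}
If $\Pc\bigl(\|\psi(x)\|\leq R\text{ and }\|\psi(y)\|\leq R\bigr)\geq1-\alpha$, then $A_{r,2R/\delta}(\psi)\geq1-\alpha$.
\end{lemma}
\begin{proof}
On this event, either $x=y$ or $\|\psi(x)-\psi(y)\|\leq 2R\leq(2R/\delta)\|x-y\|$.
\end{proof}

\section{Astuteness Guarantees}
In this section we find a radius $R$ for each of the three explainers.

\subsection{Integrated Gradients}
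\begin{definition}[\cite{ig}]
Fix a base-point $x'\in D$ such that the segments $[x',x]$, $x\in D$, lie in $U$. Integrated Gradients has coordinates
\[
\IG(x)_i=(x_i-x'_i)\int_0^1\partial_if\bigl(x'+t(x-x')\bigr)\,\mathrm{d}t.
\]
\end{definition}

\begin{theorem}\label{thm:ig}
If $f$ has an $(L,\alpha)$ gradient bound on the segments $[x',x]$, then $A_{r,\lambda}(\IG)\geq1-\alpha$ for $\lambda=2L\Delta/\delta$.
\end{theorem}
\begin{proof}
If $\|\nabla f\|\leq L$ on $[x',x]$, then $|\IG(x)_i|\leq L|x_i-x'_i|$ for every $i$, so $\|\IG(x)\|\leq L\Delta$. Apply Lemma~\ref{lem}.
\end{proof}

\subsection{LIME}
\begin{definition}[\cite{lime,agarwal}]
For $x\in D$, let $S_x\subseteq U$ be a finite set containing $x$. Take weights $0\leq w(x,a)\leq1$ with $w(x,x)=1$, such as the Gaussian kernel. A LIME surrogate $g_x$ is any affine map $g\colon\R^n\to\R^m$ minimising
\[
\frac{1}{|S_x|}\sum_{a\in S_x}w(x,a)\|f(a)-g(a)\|^2+\tau\,\Omega(g),
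\]
where $\Omega(g)$ counts the non-zero coefficients, with or without the intercept, and $\tau\geq0$. We put $\lime(x)=g_x(x)$.
\end{definition}

The definition in \cite{source} has $\tau=1$ and the proof there has $\tau=0$. We allow both. We otherwise keep the conventions of that proof: explanations are compared through the values of the surrogates, $x\in S_x$, $|S_x|\leq N$, and $f$ outputs class probabilities. Probability vectors have norm at most $1$, which is all that we use. Section~\ref{sec:lime} discusses these conventions.

\begin{theorem}\label{thm:lime}
If $\|f\|\leq1$ on $U$ and $|S_x|\leq N$ for all $x\in D$, then $A_{r,\lambda}(\lime)=1$ for $\lambda=2\sqrt{N}/\delta$.
\end{theorem}
\begin{proof}
Fix $x$ and write $g=g_x$. Put $\langle u,v\rangle_w=\sum_{a\in S_x}w(x,a)\,u(a)\cdot v(a)$, with seminorm $\|\cdot\|_w$. Since $\Omega(tg)\leq\Omega(g)$ for all $t\in\R$, the function $t\mapsto\|f-tg\|_w^2$ is least at $t=1$. Its derivative vanishes there, so
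\[
\|g\|_w^2=\langle f,g\rangle_w\leq\|f\|_w\|g\|_w.
\]
As $w(x,x)=1$ and $w\leq1$, we get $\|g(x)\|\leq\|g\|_w\leq\|f\|_w\leq\sqrt{N}$. Apply Lemma~\ref{lem} with $\alpha=0$.
\end{proof}

Since $2\sqrt{N}/\delta\leq L+2\sqrt{2N+L^2r^2}/\delta$, this gives \cite[Theorem 4.4]{source} for every $L$, $r$ and $\alpha$.

\subsection{SmoothGrad}
\begin{definition}[\cite{sg}]
Given non-empty finite sets $S_x\subseteq U$, SmoothGrad is
\[
\SG(x)=\frac{1}{|S_x|}\sum_{a\in S_x}\nabla f(a).
\]
\end{definition}

\begin{theorem}\label{thm:sg}
If $f$ has an $(L,\alpha)$ gradient bound on the sets $S_x$, then $A_{r,\lambda}(\SG)\geq1-\alpha$ for $\lambda=2L/\delta$. The sets $S_x$ need not have equal size.
\end{theorem}
\begin{proof}
An average of vectors of norm at most $L$ has norm at most $L$. Apply Lemma~\ref{lem}.
\end{proof}

\section{The Scope of the Guarantees}
In this section we show that the gradient bound cannot be omitted. We then go through the other ways in which the statements of \cite{source} may be read.

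\subsection{The limitations of probabilistic Lipschitzness}
The gradient proofs in \cite{source} end by conditioning on the event $|f(x)-f(y)|\leq L\|x-y\|$. This event concerns two values of $f$ and does not bound $\nabla f$. No other argument can close the gap.

\begin{proposition}
Let $U=(-1,2)^2$ and $r\geq\sqrt2$, and let $\mathcal{D}$ be uniform on $N\geq2$ points of the form $(t,t)$ with $t\in[0,1]$. Let $S_x=x+S$ for a non-empty finite set $S\subseteq(-1,1)^2$. For every $\lambda\geq0$ there is a smooth network $f$ such that $A_{r,L}(f)=1$ for all $L\geq0$, while for every base-point
\[
A_{r,\lambda}(\IG)=A_{r,\lambda}(\SG)=1/N.
\]
\end{proposition}
\begin{proof}
Let $\varphi(s)=\log(1+e^s)$ be the softplus activation, and put $f(u,v)=M(\varphi(u)-\varphi(v))$ with $M>0$. Then $f$ vanishes on $D$, so $A_{r,L}(f)=1$. At $x=(t,t)$,
\[
\IG(x)_1=M\bigl(\varphi(t)-\varphi(x'_1)\bigr),\qquad
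\SG(x)_1=\frac{M}{|S|}\sum_{s\in S}\varphi'(t+s_1).
\]
Both $\varphi$ and $\varphi'$ are strictly increasing. Hence, between two distinct data points, each of these coordinates changes by $M$ times a non-zero number independent of $M$ and $x'$. For large $M$, all of the finitely many pairs $x\neq y$ violate the $\lambda$-Lipschitz inequality. Every pair is within distance $r$, and $x=y$ has probability $1/N$.
\end{proof}

Taking $\alpha=0$ and $\lambda$ from Table~\ref{tab} refutes the printed forms of \cite[Theorems 4.2 and 4.6]{source}.

\subsection{The conventions for LIME}\label{sec:lime}
The proof in \cite{source}, with $\tau=0$, uses class probabilities only through the bound $\|f(a)-f(b)\|\leq\sqrt2$. This weaker assumption suffices for us too. When $\tau=0$, subtracting a fixed value $f(x_0)$ from $f$ subtracts it from every surrogate and leaves astuteness unchanged. Then $\|f\|\leq\sqrt2$, and the proof of Theorem~\ref{thm:lime} gives $\lambda=2\sqrt{2N}/\delta$. This is still at most the constant of \cite{source}.

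One might instead compare the coefficients of the surrogates. For $\tau=0$ the guarantee is then false. Take $\mathcal{D}$ uniform on $\{0,1\}\subseteq(-1,2)$, $r=1$, Gaussian weights, and $S_x=\{x,x+\varepsilon\}$ with $0<\varepsilon<1$. Let $f=(h,1-h)$, where $h$ is smooth with values in $[0,1]$, equals $1$ at $\varepsilon$, and vanishes at $0$, $1$ and $1+\varepsilon$. Then $f$ is constant on $D$. The two surrogates interpolate their samples, so their slopes are at distance $\sqrt2/\varepsilon$, which is unbounded as $\varepsilon\to0$.

\subsection{Other norms}\label{sec:norms}
Suppose that all distances, including those in the LIME loss, are measured in the $p$-norm, $1\leq p\leq\infty$. In Definition~\ref{def:grad} we then require $|\nabla f(a)\cdot v|\leq L\|v\|_p$ for all $v$, which is what $L$-Lipschitzness gives.

\textbf{Integrated Gradients.} Taking $v=e_i$ gives $|\partial_if(a)|\leq L$. Theorem~\ref{thm:ig} therefore holds for every $p$, with the same proof.

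\textbf{LIME.} For a non-Euclidean loss we compare $g_x$ with a constant model, as in \cite{source}, but use the same constant $c$ for every $x$. Take $c=0$ if $f$ outputs probabilities, or $c=f(x_0)$ if $\tau=0$ and the range of $f$ has diameter at most $\sqrt2$. In both cases $c$ incurs no penalty, so minimality gives
\[
\|f(x)-g_x(x)\|_p^2\leq\sum_{a\in S_x}w(x,a)\|f(a)-c\|_p^2\leq2N.
\]
Thus $\|\lime(x)-\lime(y)\|_p\leq\|f(x)-f(y)\|_p+2\sqrt{2N}$. It follows that $A_{r,\lambda}(\lime)\geq A_{r,L}(f)$ for $\lambda=L+2\sqrt{2N}/\delta$, which gives the guarantee of \cite{source} for every $p$.

\textbf{SmoothGrad.} For $p\geq2$, taking $v=\nabla f(a)$ gives $\|v\|_p^2\leq\|v\|_2^2\leq L\|v\|_p$. Hence $\|v\|_p\leq L$ and Theorem~\ref{thm:sg} holds. For $p<2$ and $n\geq2$ the constant $2L/\delta$ fails even for globally Lipschitz $f$. Indeed, $f(z)=\sin(z_1+\dots+z_n)$ is $L$-Lipschitz with $L=n^{1-1/p}$. Take $D=\{0,\pi e_1\}$, $r=\delta=\pi$ and $S_x=\{x\}$. The two explanations are $\pm(1,\dots,1)$, at distance $2n^{1/p}>2L$.

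\section{Conclusions and Future Work}
The astuteness guarantees of \cite{source} follow from three bounds on a single explanation: $L\Delta$ for Integrated Gradients, $\sqrt{N}$ for LIME and $L$ for SmoothGrad. The short proofs also show what the guarantees depend on. The Euclidean LIME guarantee needs bounded outputs and no smoothness, while the gradient guarantees need control of $f$ that its values on the data cannot provide. All three constants grow without bound as $\delta\to0$. A natural next question is which conditions on the sampling of the sets $S_x$ give finite-sample astuteness bounds independent of $\delta$.

\end{document}
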